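# Smoothing Newton methods for absolute value equations over arbitrary convex cones: the sharp projection complexity for almost every right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $Ax+B|x|=b$, where $|x|$ is associated with an arbitrary closed convex cone and need not be semismooth. Assume that $A$ is nonsingular and $\sigma_{\min}(A)\ge\sigma_{\max}(B)$. For almost every $b$ for which a solution exists, a Newton method based on convolution smoothing converges globally, with error at most $(C/k)^{k/2}$ after $k$ iterations. This holds for every Lipschitz kernel satisfying a mild decay condition. A sampled version almost surely reaches accuracy $\epsilon$ with $(2+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ projections. Over the class of all cones, the constant 2 is optimal among methods that access the cone through boundedly many evaluations of the projection and its Jacobian per iteration. Without smoothing, the generalized Newton method can be arbitrarily close to linearly convergent on a set of right-hand sides of positive measure. The upper bounds extend to all nonexpansive fixed point equations in $\mathbb R^n$.

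*Keywords:* Absolute value equations; Convex cone; Smoothing Newton algorithm; Superlinear convergence; Oracle complexity

## 1. Introduction

Nguyen, Saheya, Chang and Chen [15] use convolution kernels to construct smoothing functions for the absolute value equation associated with the second-order cone, and they compare six of them within a smoothing Newton algorithm. Their analysis gives all six the same local rate, which the generalized Newton method [9] attains with no smoothing. That rate comes from a property of the cone, namely the strong semismoothness of its projection. This leaves two questions. (i) What rate does convolution smoothing deliver when nothing is assumed about the cone? (ii) Can another method do better, or can Newton's method do as well without smoothing? We answer both for almost every right-hand side.

The absolute value equation (AVE) is

$$Ax+B|x|=b, \tag{1}$$

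with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Its componentwise form goes back to Rohn [21] and to Mangasarian and Meyer [12]. The second-order cone version is treated in [9,13,15]. For a closed convex cone $\mathcal K$ with metric projection $\Pi$, we put

$$|x|:=2\Pi(x)-x.$$

This map is nonexpansive, and it gives the two preceding cases when $\mathcal K$ is the nonnegative orthant or the second-order cone $\mathcal K^n$.

We next review what is known about the speed of Newton-type methods. The standard superlinear convergence theorems assume semismoothness and nonsingularity of generalized Jacobians [18,19]. Similar assumptions are made for multivariate convolution smoothing [25] and for Newton methods on the Moreau envelope [7]. Tame Lipschitz maps are semismooth [1], but projections onto convex sets need not even be directionally differentiable [22]. Kummer [11] shows that Newton's method can fail for a strongly monotone Lipschitz function. Hien and Chua [8] treat general convex sets by barrier smoothing, under further hypotheses that they verify for particular sets.

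As for complexity, Dai, Diao, Liu and Zhang [4] obtain an $O(\sqrt\nu\ln(1/\epsilon))$ bound for a smoothing Newton method on symmetric cones of rank $\nu$. For general contractions, order $\ln(1/\epsilon)$ evaluations are necessary in the worst case, even in one variable [23]. Faster average-case rates are known for smooth scalar functions [16].

Our results are as follows. In (a) and (b), the cone is arbitrary, $A$ is nonsingular, and $\sigma_{\min}(A)\ge\sigma_{\max}(B)$. The vector $b$ is any right-hand side for which (1) is solvable, outside a null set depending on $A$, $B$ and $\mathcal K$.

**(a)** With any kernel from Definition 2.1, the smoothing Newton method converges from every starting point, and the ratios of successive errors are square summable (Theorem 3.1).

**(b)** A sampled version almost surely reaches accuracy $\epsilon$ with $(1+o(1))N_*(\epsilon)$ projections (Theorem 3.3), where

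$$N_*(\epsilon):=\frac{2\ln(1/\epsilon)}{\ln\ln(1/\epsilon)} .$$

**(c)** Consider any method that accesses the cone through boundedly many evaluations of $\Pi$ and its Jacobian per iteration. There is an equation in $\mathbb R^6$ with $\sigma_{\min}(A)>\sigma_{\max}(B)$ on which it needs $(1-o(1))N_*(\epsilon)$ iterations, for almost every $b$ in a ball (Theorem 4.1).

**(d)** For almost every $b$ in that ball and a suitable cone, the generalized Newton method is arbitrarily close to linearly convergent, unless it lands exactly on the solution (Theorem 4.2).

To our knowledge, no superlinear rate valid for all cones was previously known. The statements are asymptotic: $N_*$ is independent of the dimension and the data, but the $o(1)$ terms are not. For the second-order cone itself, quadratic convergence is already known, and Theorem 3.2 recovers it.

The analytic tool is a square function estimate going back to Stein and Zygmund [24] and Dorronsoro [5]. Tying the sampling radius to the residual is Steffensen's idea, and reusing a Jacobian is Shamanskii's; see [17]. Our safeguard is of the type used in [26]. The passage from square-summable ratios to the rate $k^{-k/2}$ appears in the analysis of quasi-Newton methods for smooth problems [10,20]. Hiding information in nested cells is a standard device in oracle lower bounds [14].

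We end this section with notation. We write (1) as $F(x)=b$ and set $R(x):=\|F(x)-b\|$. The closed ball of radius $s$ about $x$ is $\mathbb B(x,s)$, a Lebesgue average is written $\operatorname{avg}$, and $e_1,e_2,\dots$ are the coordinate vectors. Given iterates $x^k$ and a solution $x^*$, we put $E_k:=\|x^k-x^*\|$. Constants $C$ may change from line to line. We use three facts about Lipschitz maps $F:\mathbb R^n\to\mathbb R^n$ [6]: they are differentiable almost everywhere, they map null sets to null sets, and the image of $\{x:\det F'(x)=0\}$ is null.

## 2. Convolution smoothing functions for general cones

In this section, $F:\mathbb R^n\to\mathbb R^n$ is any Lipschitz map. A general cone has no spectral decomposition, so we convolve in $\mathbb R^n$, as in [25].

**Definition 2.1.** A Lipschitz probability density $d$ on $\mathbb R^n$ is an *admissible kernel* if, for some $\gamma>0$ and almost all $u$,

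$$d(u)+(1+\|u\|)\|\nabla d(u)\|\le C(1+\|u\|)^{-n-1-\gamma}. \tag{2}$$

The associated smoothing function is $\Phi(\mu,x):=\int|x+\mu u|\,d(u)\,du$. For $n=1$ this is the construction of [2,15]. The kernels of $\phi_1,\phi_3,\phi_5,\phi_6$ in [15] are admissible, while the discontinuous box kernels are not covered.

For a Lipschitz map $G$, put $G_\mu(x):=\int G(x+\mu u)d(u)\,du$ and $d_\mu(u):=\mu^{-n}d(u/\mu)$. We linearize $G_\mu(x)$ in both variables at a given point $(\mu,x)$ and evaluate at $(0,y)$. Differentiation under the integral gives the affine model

$$\begin{aligned}M_G(y)&:=G_\mu(x)-\mu\,\partial_\mu G_\mu(x)+G_\mu'(x)(y-x)\\&=\int\big[G(z)+G'(z)(y-z)\big]d_\mu(z-x)\,dz .\end{aligned}\tag{3}$$

The *smoothing Newton point* $x^+$ is defined by

$$M_F(x^+)=b. \tag{4}$$

For (1), this is the $x$-part of a full Newton step on the map $(\mu,x)\mapsto(\mu,\,Ax+B\Phi(\mu,x)-b)$.

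**Proposition 2.1.** *Let $d$ be admissible, let $G$ be Lipschitz, and let $x^*\in\mathbb R^n$.*

(a) *If $G$ is affine, then $M_G=G$. If $h\mapsto G(x^*+h)$ is positively homogeneous, then $M_G(x^*)=0$.*

(b) *If $\|x-x^*\|\le\kappa\mu$ and $\mu\le s\le2\mu$, then, with $C$ depending only on $d$ and $\kappa$,*

$$\|M_G(x^*)\|+\mu\|G_\mu'(x)\|\le C\sum_{i\ge0}2^{-i(1+\gamma)}\operatorname*{avg}_{\mathbb B(x^*,2^is)}\|G\| .$$

**Proof.** (a) This follows from (3) and Euler's identity for homogeneous maps.

(b) We integrate by parts. The boundary terms vanish by (2), and we obtain

$$M_G(x^*)=\int G(z)\big[(n+1)d_\mu(z-x)+(z-x^*)^T\nabla d_\mu(z-x)\big]dz,$$

$$\mu G_\mu'(x)=-\int G(z)\,\mu\nabla d_\mu(z-x)^T dz .$$

By (2) and $\|x-x^*\|\le\kappa\mu$, both weights are bounded by $C\mu^{-n}(1+\|z-x^*\|/\mu)^{-n-1-\gamma}$. Splitting $\mathbb R^n$ into $\mathbb B(x^*,s)$ and dyadic annuli gives the estimate. □

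We now measure how far $F$ is from linear at each scale. For $j\in\mathbb Z$, let

$$\alpha_j(x):=2^j\min_{J\in\mathbb R^{n\times n}}\Big(\operatorname*{avg}_{\|h\|\le2^{-j}}\|F(x+h)-F(x)-Jh\|^2\Big)^{1/2},$$

and let $J_j(x)$ be the minimizer. Each $\alpha_j(x)$ is at most the Lipschitz constant of $F$.

**Definition 2.2.** A solution $x^*$ of $F(x)=b$ is *regular* if $F'(x^*)$ exists and is nonsingular, and $\sum_{j\ge0}\alpha_j(x^*)^2<\infty$.

**Lemma 2.1.** *For almost every $b$, every solution of $F(x)=b$ is regular.*

**Proof.** By the three facts recalled in Section 1, it suffices to show that $\sum_{j\ge0}\alpha_j(x)^2<\infty$ almost everywhere. This is an estimate of the type in [5,24], and we include the short argument.

The claim is local, so after multiplying by a cutoff we may assume that $F$ has compact support. Let $F^j$ have Fourier transform $\hat F\,1_{\{\|\xi\|\le2^j\}}$. For $\|h\|\le2^{-j}$, Plancherel's theorem and $|e^{i\theta}-1-i\theta|\le\theta^2/2$ give

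$$\int\|F(x+h)-F(x)-(F^j)'(x)h\|^2dx\le4\int\min\{1,2^{-j}\|\xi\|\}^4\|\hat F(\xi)\|^2d\xi .$$

Average over $h$, multiply by $4^j$ and sum over $j$. Since $\sum_j4^j\min\{1,2^{-j}\|\xi\|\}^4\le C\|\xi\|^2$, we get

$$\int\sum_{j\ge0}\alpha_j(x)^2dx\le C\int\|F'(x)\|^2dx<\infty.\qquad\square$$

**Lemma 2.2.** *Let $x^*$ be a regular solution, and write $\alpha_j=\alpha_j(x^*)$ and $J_j=J_j(x^*)$. Then $J_j\to F'(x^*)$ as $j\to\infty$, and for all integers $i,j$,*

$$\Big(\operatorname*{avg}_{\|h\|\le2^{-i}}\|F(x^*+h)-b-J_jh\|^2\Big)^{1/2}\le C\,2^{-i}\sum_{l=\min\{i,j\}}^{\max\{i,j\}}\alpha_l . \tag{5}$$

**Proof.** The map $h\mapsto J_lh$ is the orthogonal projection of $h\mapsto F(x^*+h)-b$ onto the linear maps in $L^2(\mathbb B(0,2^{-l}))$. Hence, for every matrix $J$,

$$\|J_l-J\|\le C2^l\Big(\operatorname*{avg}_{\|h\|\le2^{-l}}\|F(x^*+h)-b-Jh\|^2\Big)^{1/2}.$$

Taking $J=F'(x^*)$ proves the convergence. Taking $J=J_{l-1}$ gives $\|J_l-J_{l-1}\|\le C\alpha_{l-1}$, and (5) follows by the triangle inequality. □

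The next theorem bounds the effect of one step. Here the smoothing parameter equals the residual, whereas in [15] it is driven by the squared residual.

**Theorem 2.1.** *Let $x^*$ be a regular solution and let $d$ be admissible. There is a square-summable sequence $(\bar\alpha_j)_{j\ge0}$ with the following property. If $x\ne x^*$ is close enough to $x^*$, $\mu=R(x)$ and $2^{-j-1}<\mu\le2^{-j}$, then $F_\mu'(x)$ is nonsingular and*

$$\|x^+-x^*\|\le\bar\alpha_j\|x-x^*\| .$$

**Proof.** Since $F'(x^*)$ is nonsingular, there is $\kappa$ with $\|x-x^*\|\le\kappa R(x)$ near $x^*$. Apply Proposition 2.1 to $G(z)=F(z)-b-J_j(z-x^*)$ with $s=2^{-j}$. By (5),

$$\|M_F(x^*)-b\|+\mu\|F_\mu'(x)-J_j\|\le C\mu\sum_{i\ge0}2^{-\gamma i}\sum_{l=0}^i\alpha_{j-l}\le C\mu\,\alpha_j',$$

where $\alpha_j':=\sum_{l\ge0}2^{-\gamma l}\alpha_{j-l}$. The terms with $l>j$ contribute $O(2^{-\gamma j})$ to $\alpha_j'$. The others form the convolution of a summable sequence with a square-summable one. Thus $\sum_{j\ge0}(\alpha_j')^2<\infty$.

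In particular, $F_\mu'(x)\to F'(x^*)$ as $x\to x^*$, so its inverse is bounded near $x^*$. The result now follows from

$$x^+-x^*=-F_\mu'(x)^{-1}\big(M_F(x^*)-b\big) \tag{6}$$

and $\mu\le C\|x-x^*\|$, with $\bar\alpha_j=C\alpha_j'$. □

## 3. Smoothing Newton method

Throughout this section we assume that

$$F(x)=x-T(x),\qquad T:\mathbb R^n\to\mathbb R^n\text{ nonexpansive}. \tag{7}$$

If $A$ is nonsingular and $\sigma_{\min}(A)\ge\sigma_{\max}(B)$, then multiplying (1) by $A^{-1}$ gives this form with $T(x)=-A^{-1}B|x|$. The change preserves null sets of right-hand sides, and one evaluation of $F$ costs one projection.

Under (7), $F$ is 2-Lipschitz and

$$\langle F(x)-F(y),x-y\rangle\ge\tfrac12\|F(x)-F(y)\|^2 . \tag{8}$$

As a safeguard we use the Krasnosel'skiĭ–Mann step $x\mapsto x-\frac12(F(x)-b)$, which we call an *averaged step*.

**Lemma 3.1.** *Let $x^*$ solve $F(x)=b$.*

(a) *Averaged steps do not increase $R$, and repeating them drives $R$ to zero.*

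(b) *If $x^*$ is regular, there are $\kappa,\delta>0$ such that $R(x)\le\delta$ implies $\|x-x^*\|\le\kappa R(x)$. For $0<r'<r\le\delta$, at most $C(1+\ln(r/r'))$ averaged steps reduce the residual from $r$ to $r'$.*

**Proof.** (a) The averaged step is a nonexpansive map with displacement $R(x)/2$, so $R$ does not increase. By (8), each step decreases $\|x-x^*\|^2$ by at least $R(x)^2/4$. Hence $R\to0$.

(b) The error bound holds on some ball $\mathbb B(x^*,\rho)$. For $x$ outside this ball, let $w=(x-x^*)/\|x-x^*\|$ and $y=x^*+\rho w$. Using (8) twice,

$$R(x)\ge\langle F(x)-b,w\rangle\ge\langle F(y)-b,w\rangle\ge\frac{R(y)^2}{2\rho}\ge\frac{\rho}{2\kappa^2}.$$

So any $\delta<\rho/(2\kappa^2)$ works. Once $R\le\delta$, each averaged step multiplies $\|x-x^*\|^2$ by at most $1-1/(4\kappa^2)$, which gives the last claim. □

**Algorithm 3.1** *(Smoothing Newton algorithm with exact convolution).*

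**Step 0** Choose an admissible kernel and $x^0\in\mathbb R^n$. Set $k:=0$.

**Step 1** Set $\mu_k:=R(x^k)$. If $\mu_k=0$, stop.

**Step 2** If $F_{\mu_k}'(x^k)$ is nonsingular, compute $x^+$ from (4) at $(\mu_k,x^k)$.

**Step 3** If $x^+$ was computed and $R(x^+)\le\mu_k/2$, set $x^{k+1}:=x^+$. Otherwise obtain $x^{k+1}$ from $x^k$ by an averaged step.

**Step 4** Increase $k$ by one and return to Step 1.

**Theorem 3.1.** *Assume (7). For almost every $b$ in the range of $F$, the solution $x^*$ is unique, and the following holds for every admissible kernel and every $x^0$. Either Algorithm 3.1 stops at $x^*$, or*

$$S:=\sum_{k\ge0}\Big(\frac{E_{k+1}}{E_k}\Big)^2<\infty\qquad\text{and}\qquad E_k\le E_0\Big(\frac Sk\Big)^{k/2}\quad(k\ge1).$$

**Proof.** By Lemma 2.1 we may assume that there is a regular solution $x^*$. It is unique by Lemma 3.1(b).

Suppose that the algorithm does not stop. If infinitely many Newton points are accepted, then $\mu_k\to0$ because each halves the residual. Otherwise $\mu_k\to0$ by Lemma 3.1(a). In both cases $x^k\to x^*$ by Lemma 3.1(b).

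Define $j(k)$ by $2^{-j(k)-1}<\mu_k\le2^{-j(k)}$. For large $k$, Theorem 2.1 gives $R(x^+)\le2\kappa\bar\alpha_{j(k)}\mu_k\le\mu_k/2$. So the Newton point is accepted, $E_{k+1}/E_k\le\bar\alpha_{j(k)}$, and $j(k+1)>j(k)$. Each $\bar\alpha_j$ is therefore used at most once from some iteration on, which proves $S<\infty$. The bound on $E_k$ is the arithmetic–geometric mean inequality applied to the first $k$ squared ratios. □

The last paragraph of the proof uses only Theorem 2.1, the local error bound and the Lipschitz property. Hence, for arbitrary $A$ and $B$ and almost every $b$, the iteration (4) with $\mu=R(x)$ has the same rate when started close enough to any solution of (1).

Under a strict singular value gap, we can also treat many of the exceptional right-hand sides.

**Theorem 3.2.** *Let $T$ in (7) be a contraction, let $b$ be arbitrary, and suppose that $F$ is directionally differentiable at the solution $x^*$. Then Algorithm 3.1 stops at $x^*$ or converges Q-superlinearly. The convergence is Q-quadratic if, in addition, $\gamma>1$ in (2) and $F(x^*+h)-b-F'(x^*;h)=O(\|h\|^2)$.*

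**Proof.** Let $\rho<1$ be the contraction factor. Then $\|x-x^*\|\le R(x)/(1-\rho)$ and $\|F_\mu'(x)^{-1}\|\le1/(1-\rho)$ everywhere. As in the preceding proof, $\mu_k\to0$.

Put $G(z)=F(z)-b-F'(x^*;z-x^*)$. Since $F$ is Lipschitz, $G$ is Lipschitz and $\|G\|\le s\,\varepsilon(s)$ on $\mathbb B(x^*,s)$, where $\varepsilon$ is bounded and $\varepsilon(s)\to0$ as $s\to0$. For $\mu=R(x)$, Proposition 2.1 gives

$$\|M_F(x^*)-b\|=\|M_G(x^*)\|\le C\mu\sum_{i\ge0}2^{-\gamma i}\varepsilon(2^i\mu)=o(\mu).$$

Under the additional assumptions we may take $\varepsilon(s)\le Cs$, and the bound is $O(\mu^2)$. By (6), the Newton points are eventually accepted and converge at the stated rates. □

The second-order expansion in Theorem 3.2 holds for second-order cones, by strong semismoothness [3].

For a general cone, the integrals in (3) are not available in closed form. The next algorithm replaces averages over a ball by single random samples and reuses each Jacobian estimate. For $i\ge3$, put

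$$\lambda_i:=\lceil\ln i\rceil,\qquad\theta_i:=\min\{1/2,\ \lambda_i^2/\sqrt i\}.$$

**Algorithm 3.2** *(Sampled smoothing Newton algorithm).*

**Step 0** Choose $x\in\mathbb R^n$ and $r_3>R(x)$. Set $i:=3$.

**Step 1** Set $\mu_t:=\lambda_ir_i\theta_i^{\,t}$ for $0\le t\le\lambda_i$, and $r_{i+1}:=\min\{r_i/2,\,2\mu_{\lambda_i}\}$.

**Step 2** Draw $y$ uniformly from $\mathbb B(x,\mu_0)$. Let $V$ have columns $(F(y+\mu_0e_l)-F(y))/\mu_0$, $l=1,\dots,n$.

**Step 3** If $V$ is nonsingular, set $z^0:=x$. Then, for $t=0,\dots,\lambda_i-1$, draw $y^t$ uniformly from $\mathbb B(z^t,\mu_t)$ and set
$$z^{t+1}:=y^t-V^{-1}(F(y^t)-b).$$

**Step 4** If $V$ is nonsingular and $R(z^{\lambda_i})\le r_{i+1}$, set $x:=z^{\lambda_i}$. Otherwise stage $i$ *fails*, and averaged steps are applied to $x$ until $R(x)\le r_{i+1}$. Increase $i$ by one and return to Step 1.

**Theorem 3.3.** *Assume (7). For almost every $b$ in the range of $F$ and every choice in Step 0, the following holds with probability one. As $\epsilon\to0$, Algorithm 3.2 reaches $\|x-x^*\|\le\epsilon$ within $(1+o(1))N_*(\epsilon)$ evaluations of $F$.*

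**Proof.** We may assume that $x^*$ is regular. Every stage ends, by Lemma 3.1(a). The numbers $r_i$ are deterministic, and for large $i$ we have $r_{i+1}=2\mu_{\lambda_i}$ and

$$\ln(r_i/r_{i+1})=(\tfrac12+o(1))\ln^2i . \tag{9}$$

Let

$$W_i:=\{j: r_{i+1}/2\le2^{-j}\le8\lambda_ir_i\},\qquad a_i:=\sum_{j\in W_i}\alpha_j^2 .$$

By (9), $W_i$ has $O(\lambda_i^2)$ elements, and each large $j$ lies in at most two of these sets. Hence $\sum_ia_i<\infty$.

We first bound the probability that a late stage $i$ fails. At its start, $\|x-x^*\|\le\kappa r_i\le\mu_0$. Fix $j\in W_i$, and put $J=J_j$ and $G(z)=F(z)-b-J(z-x^*)$. Suppose that $z$ is uniform in a ball of radius $\mu_t$ contained in $\mathbb B(x^*,3\mu_t)$. We apply (5) on a dyadic ball of radius between $3\mu_t$ and $6\mu_t$, and then the Cauchy–Schwarz inequality, to get

$$\mathbb E\|G(z)\|^2\le C\mu_t^2\Big(\sum_{l\in W_i}\alpha_l\Big)^2\le C\mu_t^2\lambda_i^2a_i . \tag{10}$$

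Call a sample at scale $\mu_t$ *good* if $\|G(z)\|\le c\,\theta_i\mu_t$, where $c>0$ is a small constant fixed below. The $n+1$ samples of Step 2 satisfy (10) with $t=0$. If they are all good, then $\|V-J\|\le2\sqrt n\,c\,\theta_i$. For large $i$, Lemma 2.2 then gives $\|V^{-1}\|\le\kappa':=2\|F'(x^*)^{-1}\|$.

If also $\|z^t-x^*\|\le\mu_t$, then (10) applies to $y^t$ conditionally on the past. When $y^t$ is good,

$$\|z^{t+1}-x^*\|=\big\|V^{-1}\big[(V-J)(y^t-x^*)-G(y^t)\big]\big\|\le\kappa'(4\sqrt n+1)c\,\theta_i\mu_t .$$

We choose $c=1/(\kappa'(4\sqrt n+1))$, so that the right side equals $\mu_{t+1}$. If all samples are good, induction gives $R(z^{\lambda_i})\le2\mu_{\lambda_i}=r_{i+1}$, and the stage does not fail. Applying Markov's inequality to the first sample that is not good, we obtain

$$\mathbb P(\text{stage }i\text{ fails})\le C\lambda_i^3a_i/\theta_i^2=C\,i\,a_i/\lambda_i .$$

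Let $\chi_i$ be the indicator that stage $i$ fails. The series $\sum_i\chi_i\lambda_i/i$ has finite expectation. By Kronecker's lemma, $\sum_{i\le I}\chi_i\lambda_i=o(I)$ almost surely.

Stage $i$ uses at most $\lambda_i+n+2$ evaluations, and a late failure adds $O(\lambda_i^2)$ by Lemma 3.1(b) and (9). The stages up to $I$ therefore use at most $(1+o(1))I\ln I$ evaluations almost surely. Take the first $I$ with $\kappa r_{I+1}\le\epsilon$. By (9), $\ln(1/\epsilon)=(\frac12+o(1))I\ln^2I$, which is equivalent to $I\ln I=(1+o(1))N_*(\epsilon)$. □

Theorems 3.1 and 3.3 apply beyond absolute value equations. Let $\psi$ be any proper closed convex function on $\mathbb R^n$ and take $T=\operatorname{prox}_\psi$. Then $F(x)=b$ if and only if $x-b$ minimizes $\psi-\langle b,\cdot\rangle$. So for almost every $b$ for which a minimizer exists, it is almost surely found to accuracy $\epsilon$ with $(1+o(1))N_*(\epsilon)$ proximal evaluations. The same holds for maximal monotone inclusions, with $T$ the resolvent.

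## 4. Lower bounds and comparisons

We compare methods on perturbations of $\mathcal K^3\times\mathcal K^3$. Call $f\in C^1(\mathbb R)$ a *profile* if $f(0)=f'(0)=0$ and $f'$ is Lipschitz with $\frac12\le f''\le\frac32$ almost everywhere. Put

$$p(t):=(1,t,f(t)),\qquad\nu(t):=(f(t)-tf'(t),\,f'(t),\,-1).$$

The closed convex cone over the epigraph of $f$, and its polar, are

$$\mathcal K_f=\{a\,p(t)+c\,e_3: a,c\ge0,\ t\in\mathbb R\},\qquad\mathcal K_f^\circ=\{a'\nu(t)-c'e_1: a',c'\ge0,\ t\in\mathbb R\}.$$

For $f(t)=t^2/2$, the cone $\mathcal K_f$ is a rotation of $\mathcal K^3$. By Moreau's decomposition and the strict convexity of $f$, each $x\in\mathbb R^3$ has exactly one of the following forms.

| Type | $x$ | Coefficients | Projection $\Pi_f(x)$ |
|---|---|---|---|
| (i) | $a\,p(t)+a'\nu(t)$ | $a,a'\ge0$, $a+a'>0$ | $a\,p(t)$ |
| (ii) | $a\,p(t)+c\,e_3$ | $a,c>0$ | $x$ |
| (iii) | $a'\nu(t)-c'e_1$ | $a',c'>0$ | $0$ |
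| (iv) | $c\,e_3-c'e_1$ | $c,c'\ge0$ | $c\,e_3$ |

In types (i)–(iii) the number $t$ is unique, and we call it the *address* of $x$. Points of type (iv) have address $\infty$.

**Lemma 4.1.** *Let the profiles $f,\tilde f$ agree outside the interior of a compact interval $I$. If the $f$-address of $x$ is not in the interior of $I$, then $x$ has the same address and projection for both profiles. If the address is not in $I$, then the two projections also have the same Jacobian at $x$, or neither has one.*

**Proof.** Outside the interior of $I$, the vectors $p(t)$ and $\nu(t)$ are the same for both profiles. This proves the first claim.

Suppose that $\Pi_f(z)\ne\Pi_{\tilde f}(z)$. Then both addresses of $z$ lie in $I$. The third coordinate is positive in type (ii) and negative in type (iii), so $z$ must have type (i) for at least one profile. The points having type (i) and address in $I$ for at least one profile form, together with $0$, a closed set. A nonzero $x$ with address outside $I$ is not in this set, so the projections agree near $x$. At $x=0$ neither projection is differentiable. □

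For $x=(s,u,y)$ with address $t$, write $q=f'(t)$, and let $v$ be the middle coordinate of $|x|$.

**Lemma 4.2.** *There is a ball $U$ about $(1,0,-1)$ such that the following hold, with $U$ and all constants independent of the profiles.*

(a) *On $U$ we have $|t|,|q|\le1$, and the map $x\mapsto(s,t,y)$ is bi-Lipschitz.*

(b) *Take two points of $U$ with the same $s$ and $y$, and compute their $t,q,v$ with profiles $f$ and $\tilde f$ respectively. Let $\Delta$ denote differences and let $\delta=\sup|f-\tilde f|$. Then*

$$\|\Delta(u,v)\|\le C(\|\Delta(t,q)\|+\delta),\qquad\|\Delta(t,q)\|\le C(\|\Delta(u,v)\|+\delta).$$

**Proof.** We have $(1,0,-1)=p(0)+\nu(0)$, and both $\Pi_f$ and $x\mapsto x-\Pi_f(x)$ are nonexpansive. So all nearby points have type (i), with $a,a'$ near 1 and $t,q$ near 0. Moreover,

$$t=\frac{\Pi_f(x)_2}{\Pi_f(x)_1},\qquad q=-\frac{(x-\Pi_f(x))_2}{(x-\Pi_f(x))_3}. \tag{11}$$

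In particular, $t$ is a Lipschitz function of $x$.

Put $z=f(t)$. The equations $s=a+a'(z-tq)$ and $y=az-a'$ determine $a,a'$ as smooth functions of $(t,q,z,s,y)$ near $(0,0,0,1,-1)$. Hence

$$(u,v)=\Gamma_{s,y}(t,q,z):=(at+a'q,\ at-a'q), \tag{12}$$

where $\Gamma$ is smooth and does not depend on $f$. Thus $u$ is a Lipschitz function of $(s,t,y)$, which proves (a).

At the base point, the derivative of $\Gamma$ maps $(\Delta t,\Delta q,\Delta z)$ to $(\Delta t+\Delta q,\Delta t-\Delta q)$. For small $U$, this vector differs from $\Delta(u,v)$ by at most $\frac1{10}(|\Delta t|+|\Delta q|+|\Delta z|)$ in norm. Since $|\Delta z|\le|\Delta t|+\delta$, part (b) follows. □

**Problem 4.1.** Given profiles $f_1,f_2$, consider (1) in $\mathbb R^6$ with $A$ the identity,

$$\mathcal K=\mathcal K_{f_1}\times\mathcal K_{f_2},\qquad B=\tfrac14(e_2e_5^T+e_5e_2^T).$$

Write the two blocks of $x$ as $(s_i,u_i,y_i)$, $i=1,2$. The equations say that $s_i,y_i$ equal the corresponding entries of $b$, and that

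$$u_1+\tfrac14v_2=b_2,\qquad u_2+\tfrac14v_1=b_5 . \tag{13}$$

For $b^0=(1,0,-1,1,0,-1)$ the solution is $b^0$, and in general $\|x^*-b^0\|\le\frac43\|b-b^0\|$. We fix a ball $\Omega$ about $b^0$, independent of the profiles, such that both blocks of $x^*$ lie in the interior of $U$ for $b\in\Omega$. Their addresses are denoted by $t_1^*,t_2^*$.

By Lemma 4.2(a), $b$ is a Lipschitz function of $(s_i,t_i^*,y_i)_{i=1,2}$. So for fixed profiles, $b$ uniform in $\Omega$, and any Borel set $Y$,

$$\mathbb P(t_i^*\in Y)\le C\operatorname{meas}(Y\cap[-1,1]). \tag{14}$$

Both constructions below use lengths $\ell_1=1$ and $\ell_{j+1}=\ell_j/N_j$, where each $N_j$ is a positive multiple of 4. The *cells of level $j$* are the intervals $[l\ell_j,(l+1)\ell_j]$, $l\in\mathbb Z$. Let $h_j$ take the values $1,-1,-1,1$ on the four quarters of each such cell. On each cell, $h_j$ has zero integral and zero first moment. Its primitive $S_j(t):=\int_0^th_j$ satisfies $|S_j(t)|=\operatorname{dist}(t,\frac12\ell_j\mathbb Z)$.

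By (14) and the Borel–Cantelli lemma, for almost every $b\in\Omega$ neither $t_i^*$ is an endpoint of a cell, and

$$\operatorname{dist}(t_i^*,\tfrac14\ell_j\mathbb Z)\ge\ell_j/j^2\quad\text{for all large }j . \tag{15}$$

A *black-box method* knows $A,B,b$ but not the cone. In each iteration it chooses at most $m$ points, where $m$ is any fixed number. At each point it receives the projection, and its Jacobian if that exists. It then proposes an iterate $x^k$. Its choices may be arbitrary measurable functions of the data, the answers received and a random seed. This class contains Algorithm 3.2 and every version of Algorithm 3.1 that uses a fixed number of quadrature nodes. It excludes exact integration.

**Theorem 4.1.** *For every black-box method there are profiles $f_1,f_2$ such that, in Problem 4.1, for almost every $b\in\Omega$ and with probability one, no $E_k$ vanishes and*

$$\limsup_{k\to\infty}\frac{\ln(1/E_k)}{k\ln k}\le\frac12 .$$

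*Consequently, the method needs at least $(1-o(1))N_*(\epsilon)$ iterations to reach $E_k\le\epsilon$.*

**Proof.** We draw the profiles at random and $b$ uniformly from $\Omega$, independently of each other and of the seed. By Fubini's theorem, it suffices to prove the conclusion almost surely. After increasing $m$, we may assume that $x^k$ is queried in iteration $k+1$.

*(1) The random profiles.* Put

$$\eta_j=\ln^{-2}(j+4),\qquad\beta_j=\eta_j/\sqrt j,\qquad N_j=4\lceil\sqrt j\,\eta_j^{-4}\rceil .$$

Then $\beta_j\le\frac12$, $\sum\beta_j^2<\infty$ and $\sum\eta_j/j<\infty$. For large $j$,

$$\ell_j^2\le\ell_{j+1}\le\beta_j\eta_j^3\ell_j,\qquad\ln(1/\ell_j)=(\tfrac12+o(1))\,j\ln j . \tag{16}$$

Give each cell $I$ an independent coefficient $\xi_I$, uniform on $[-1,1]$. Starting from $g_1=0$, define on each cell $I$ of level $j$

$$w_j=\tfrac14-g_j^2,\qquad g_{j+1}=g_j+\beta_j\xi_Iw_jh_j .$$

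Then $g_j$ is constant inside each cell of level $j$, and

$$\tfrac12\pm g_{j+1}=(\tfrac12\pm g_j)\big[1\pm\beta_j\xi_I(\tfrac12\mp g_j)h_j\big]. \tag{17}$$

Hence $|g_j|<\frac12$. For fixed coefficients, $(g_j)$ is a bounded martingale for Lebesgue measure on each unit cell. It converges almost everywhere to some $g$, and $f''=1+g$ defines a profile.

The terms added to 1 in (17) are martingale differences bounded by $\beta_j$. Their sum and the sum of their squares converge almost everywhere, so the infinite products are positive. Thus

$$\inf_jw_j(t)>0\quad\text{for almost every }t . \tag{18}$$

If $I_j(t)$ denotes a cell of level $j$ containing $t$, then

$$f'(t)=t+\sum_{j\ge1}\beta_j\,\xi_{I_j(t)}\,w_j(t)\,S_j(t). \tag{19}$$

The terms after the $j$th add up to at most $\ell_{j+1}$ in absolute value.

For a cell $I$ of level $j$, we call $(\xi_{I'})_{I'\subseteq I}$ the *coefficients inside $I$*. Because of the vanishing moments, changing them leaves $f$ unchanged outside the interior of $I$, and changes it by at most $\ell_j^2$ in $I$.

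We let $f_1,f_2$ be independent copies of $f$, with weights $w_j^{(1)},w_j^{(2)}$.

*(2) One iteration rarely uncovers two levels.* Let $k_j\le\infty$ be the first iteration in which some query has, for $i=1$ or $i=2$, its $i$th block address in $I_j(t_i^*)$. The sequence $(k_j)$ is nondecreasing. Call $j$ a *tie* if $k_j=k_{j+1}<\infty$. We claim that, for large $j$,

$$\mathbb P\big(j\text{ is a tie, and }w_j^{(i)}(t_i^*)\ge\eta_j\text{ for }i=1,2\big)\le C\eta_j . \tag{20}$$

By symmetry, it suffices to treat ties in which a query of iteration $k_j$ has its second address in $I_{j+1}(t_2^*)$. By (14), at a cost of $C\eta_j$ in probability, we may also require

$$|S_j(t_1^*)|\ge\eta_j\ell_j . \tag{21}$$

Fix a cell $I$ of level $j$. Condition on $b$, the seed, $f_2$, and all coefficients of $f_1$ except those inside $I$. Call a choice of the remaining coefficients a *completion*.

If $t_1^*\notin\operatorname{int}I$ for one completion, then Lemma 4.1 shows that the same $x^*$, with the same addresses, solves the equation for all completions. So the event $t_1^*\in\operatorname{int}I$ is determined by the conditioning. These events are disjoint for different $I$. It therefore suffices to prove a conditional bound $C\eta_j$ when $t_1^*\in\operatorname{int}I$ and $w_j^{(1)}\ge\eta_j$ on $I$.

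As the completion varies, $t_1^*$ and $f_1'(t_1^*)$ stay in fixed intervals of length $O(\ell_j)$. By Lemma 4.2 and (13), so do $v_1$, $u_2$ and $t_2^*$. Hence there are only boundedly many possibilities $I'$ for the cell $I_j(t_2^*)$.

For each such $I'$, run the method until it first chooses a query with first address in $I$ or second address in $I'$. By Lemma 4.1 and induction on the iterations, neither this time nor the queries chosen at this time depend on the completion. Their second addresses do not depend on it either, since $f_2$ is fixed. We thus obtain a set $\Sigma$ of at most $Cm$ real numbers, independent of the completion, such that the tie under consideration implies

$$|t_2^*-\tau|\le\ell_{j+1}\quad\text{for some }\tau\in\Sigma . \tag{22}$$

Fix $\tau$, and take two completions, with profiles $f_1$ and $\tilde f_1$, that satisfy (21) and (22) for this $\tau$. Their solutions have $|\Delta t_2^*|\le2\ell_{j+1}$. Since $f_2$ is the same for both, Lemma 4.2 gives $\|\Delta(u_2,v_2)\|\le C\ell_{j+1}$. By (13), also $\|\Delta(u_1,v_1)\|\le C\ell_{j+1}$. Lemma 4.2(b), with $\delta\le\ell_j^2\le\ell_{j+1}$, now gives $\|\Delta(t_1^*,q_1)\|\le C\ell_{j+1}$. As $\tilde f_1'$ is Lipschitz, we obtain, at the address $t_1^*$ of the first completion,

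$$|f_1'(t_1^*)-\tilde f_1'(t_1^*)|\le C\ell_{j+1}.$$

By (19) and (21), the left side is at least $\beta_j\eta_j^2\ell_j|\Delta\xi_I|-2\ell_{j+1}$. Hence $|\Delta\xi_I|\le C\eta_j$, by (16).

The event therefore confines $\xi_I$ to at most $Cm$ intervals of length $C\eta_j$. Since $\xi_I$ is uniform and independent of the conditioning, (20) follows.

*(3) Conclusion.* Let $\chi_j$ be the indicator of the event in (20). Since $\sum\eta_j/j<\infty$, the series $\sum\chi_j/j$ converges almost surely. By (14) and (18), the condition on the weights in (20) holds for all large $j$, almost surely. Kronecker's lemma then shows that there are $o(j)$ ties up to level $j$. Therefore

$$k_j\ge(1-o(1))\,j .$$

In particular, no iterate equals $x^*$, since otherwise $(k_j)$ would be bounded.

Fix $\zeta>0$ and take $j=\lceil(1+\zeta)k\rceil$. For large $k$ we have $k_j>k+1$, so the first address of $x^k$ lies outside $I_j(t_1^*)$. If the first block of $x^k$ is in $U$, then (15) and Lemma 4.2(a) give $E_k\ge\ell_j/(Cj^2)$. Otherwise $E_k$ is bounded below by a positive number independent of $k$. By (16),

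$$\ln(1/E_k)\le\big(\tfrac12(1+\zeta)+o(1)\big)k\ln k .$$

Letting $\zeta\downarrow0$ proves the bound on the upper limit. Inverting it gives the iteration count. □

Finally, we turn to the generalized Newton method

$$x^{k+1}=x^k-(A+BV_k)^{-1}(F(x^k)-b). \tag{23}$$

Here $V_k$ is any element of the B-subdifferential of $|\cdot|$ at $x^k$, that is, any limit of Jacobians at points tending to $x^k$.

**Theorem 4.2.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. There are profiles such that, in Problem 4.1 and for almost every $b\in\Omega$, every sequence (23) converges to $x^*$, and either reaches $x^*$ exactly or satisfies*

$$E_{k+1}\ge\omega(E_k)\,E_k\quad\text{for all large }k .$$

*The second alternative occurs whenever $x^0\ne x^*$ is close enough to $x^*$ and satisfies the four linear equations for $s_i,y_i$.*

**Proof.** This time put $\beta_j=4^{-j^2}$. Choose the $N_j$ so large that, for $j\ge3$,

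$$\ell_{j-1}\le\beta_j^2,\qquad\omega\big(\sqrt{\ell_{j-1}}\big)\le\beta_j^2 . \tag{24}$$

Take $f_1=f_2=f$ with $f''=1+\sum_j\beta_jh_j$, and let $b$ be as in (15). Different $h_j$ have disjoint sets of jumps, and the series converges uniformly. Hence $f''(t)$ exists exactly when $t$ is not a jump of any $h_j$, and it is then given by the series.

*(1) Tangent slopes differ from secant slopes.* Let $t^*$ be one of the $t_i^*$. Let $t\ne t^*$ be close to $t^*$, and let $\bar\sigma$ be the average of $f''$ over the interval $Y$ joining them.

Assume first that $f''(t)$ exists. Let $j$ be the least index such that $h_j$ jumps in $Y$. Then $|t-t^*|\le\ell_{j-1}$, and $j\to\infty$ as $t\to t^*$. The function $h_j$ alternates in sign on intervals of length $\ell_j/2$. If it jumps once in $Y$, then by (15) it equals $-h_j(t)$ on at least a fraction $j^{-2}$ of $Y$. If it jumps more often, this fraction is at least $\frac14$. The earlier functions $h_l$ are constant on $Y$. So for $\sigma=f''(t)$ and $t$ close to $t^*$,

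$$|t-t^*|\le\ell_{j-1},\qquad|\sigma-\bar\sigma|\ge\frac{2\beta_j}{j^2}-2\sum_{l>j}\beta_l\ge\frac{\beta_j}{j^2}. \tag{25}$$

Now let $\sigma$ be any limit of values $f''(\tau)$ with $\tau\to t\ne t^*$. The corresponding indices are bounded, so (25) still holds for some $j$, which tends to infinity as $t\to t^*$.

*(2) The Newton step.* From (23),

$$(A+BV_k)(x^{k+1}-x^*)=B\varrho,\qquad\varrho:=|x^*|-|x^k|-V_k(x^*-x^k). \tag{26}$$

Since $A$ is the identity, $\|B\|=\frac14$ and $\|V_k\|\le1$, we have $E_{k+1}\le\frac23E_k$. The coordinates $s_i,y_i$ are exact after the first step.

Suppose that they are exact at $x^k$ and that $E_k>0$ is small. Choose a block with $|u_i-u_i^*|\ge E_k/\sqrt2$, and drop its index. Let $\Delta$ denote the value at $x^*$ minus the value at $x^k$. By Lemma 4.2(a), $|\Delta t|$ is comparable to $E_k$.

The matrix $V_k$ is block diagonal. Let $\pi$ be the middle diagonal entry of the chosen block, and let $w$ be the row vector $(-\pi,1)$. The middle coordinate of that block of $\varrho$ is $\varrho_0=\Delta v-\pi\Delta u$.

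At a point of $U$ where $\Pi_f$ is differentiable, (11) and Lemma 4.2(a) show that $f''(t)$ exists. Differentiating (12) with $s,y$ fixed and passing to the limit gives

$$w\,\Gamma'\,(1,\sigma,q)^T=0,$$

where $\sigma$ is a limit as in part (1) and $\Gamma'$ is the derivative in $(t,q,z)$ at $x^k$. Also $\Delta q=\bar\sigma\Delta t$ and $\Delta z=q\Delta t+O(\Delta t^2)$. Taylor's formula therefore yields

$$\varrho_0=\Delta t\,(\bar\sigma-\sigma)\,w\,\partial_q\Gamma+O(\Delta t^2).$$

At the base point, $\partial_q\Gamma=(1,-1)^T$ and $\pi=(1-\sigma)/(1+\sigma)\ge-\frac15$. Hence $|w\,\partial_q\Gamma|\ge\frac12$, provided $U$ was chosen small enough, independently of $f$. By (24)–(26), for some $c>0$ and all small $E_k$,

$$E_{k+1}\ge\tfrac15|\varrho_0|\ge c\,(\beta_jj^{-2}-C\ell_{j-1})\,E_k\ge\beta_j^2E_k .$$

Finally, $E_k\le C\ell_{j-1}\le\sqrt{\ell_{j-1}}$, so $\omega(E_k)\le\beta_j^2$ by (24). This proves the inequality. For a starting point as in the last assertion, it holds for all $k\ge0$, so no error vanishes. □

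For example, take $\omega(E)=1/\ln\ln(1/E)$ for small $E$. On the resulting equation, for almost every $b\in\Omega$, each generalized Newton sequence that does not terminate needs at least $(1-o(1))\ln(1/\epsilon)/\ln\ln\ln(1/\epsilon)$ iterations. Algorithm 3.1 needs at most $(1+o(1))N_*(\epsilon)$ with any admissible kernel. Smoothing therefore reduces the iteration count on this equation by a factor that tends to infinity.

## References

[1] J. Bolte, A. Daniilidis, A. Lewis, Tame functions are semismooth, Math. Program. 117 (2009) 5–19.

[2] C. Chen, O.L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, Comput. Optim. Appl. 5 (1996) 97–138.

[3] J.-S. Chen, X. Chen, P. Tseng, Analysis of nonsmooth vector-valued functions associated with second-order cones, Math. Program. 101 (2004) 95–117.

[4] Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.

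[5] J.R. Dorronsoro, A characterization of potential spaces, Proc. Amer. Math. Soc. 95 (1985) 21–31.

[6] L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.

[7] M. Fukushima, L. Qi, A globally and superlinearly convergent algorithm for nonsmooth convex minimization, SIAM J. Optim. 6 (1996) 1106–1120.

[8] L.T.K. Hien, C.B. Chua, A global linear and local superlinear/quadratic inexact non-interior continuation method for variational inequalities, arXiv:1802.02563, 2018.

[9] S.-L. Hu, Z.-H. Huang, Q. Zhang, A generalized Newton method for absolute value equations associated with second order cones, J. Comput. Appl. Math. 235 (2011) 1490–1501.

[10] Q. Jin, A. Mokhtari, Non-asymptotic superlinear convergence of standard quasi-Newton methods, Math. Program. 200 (2023) 425–473.

[11] B. Kummer, Newton's method for non-differentiable functions, in: Advances in Mathematical Optimization, Akademie-Verlag, Berlin, 1988, pp. 114–125.

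[12] O.L. Mangasarian, R.R. Meyer, Absolute value equations, Linear Algebra Appl. 419 (2006) 359–367.

[13] X.-H. Miao, J.-T. Yang, B. Saheya, J.-S. Chen, A smoothing Newton method for absolute value equation associated with second-order cone, Appl. Numer. Math. 120 (2017) 82–96.

[14] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[15] C.T. Nguyen, B. Saheya, Y.-L. Chang, J.-S. Chen, Unified smoothing functions for absolute value equation associated with second-order cone, Appl. Numer. Math. 135 (2019) 206–227.

[16] E. Novak, K. Ritter, H. Woźniakowski, Average-case optimality of a hybrid secant-bisection method, Math. Comp. 64 (1995) 1517–1539.

[17] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[18] L. Qi, D. Sun, G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, Math. Program. 87 (2000) 1–35.

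[19] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Program. 58 (1993) 353–367.

[20] A. Rodomanov, Yu. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, Math. Program. 194 (2022) 159–190.

[21] J. Rohn, A theorem of the alternatives for the equation $Ax+B|x|=b$, Linear Multilinear Algebra 52 (2004) 421–426.

[22] A. Shapiro, Directionally nondifferentiable metric projection, J. Optim. Theory Appl. 81 (1994) 203–204.

[23] K. Sikorski, H. Woźniakowski, Complexity of fixed points, I, J. Complexity 3 (1987) 388–405.

[24] E.M. Stein, A. Zygmund, On the differentiability of functions, Studia Math. 23 (1964) 247–283.

[25] D. Sun, L. Qi, Solving variational inequality problems via smoothing-nonsmooth reformulations, J. Comput. Appl. Math. 129 (2001) 37–62.

[26] A. Themelis, P. Patrinos, SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators, IEEE Trans. Automat. Control 64 (2019) 4875–4890.
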